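# Tail accuracy of the regenerative block bootstrap for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative block bootstrap of Bertail and Clémençon estimates the distribution function of the studentized mean of a Markov chain with an atom with absolute error $O_P(n^{-1})$. We prove that it estimates the tail probability at $x$ with *relative* error $O_P((1+x)^3/n)$, uniformly for $0\le x\le cn^{1/3}$. The chain is aperiodic and need not be stationary. We assume Cramér's condition, six moments for the blocks and two for the first hitting time. Under these assumptions alone, the tail probability is conditional on the absence of very long excursions, an observable event of probability $1-o(n^{-1})$. The conditioning can be dropped over the whole range if the hitting and return times have an exponential moment. For stretched exponential tails of exponent $\gamma<2/3$ and for polynomial tails, we find the exact worst-case threshold, of order $n^{\gamma/2}$ and $(\log n)^{1/2}$ respectively, up to which the unconditional relative error vanishes. For $x\to\infty$ with $x=o(n^{1/3})$, the order $x^3/n$ is exact and is minimax optimal.

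*Keywords:* bootstrap; Markov chain; moderate deviations; regenerative process; relative error; self-normalization

## 1. Introduction

Resampling schemes for dependent data are usually ranked by the largest absolute difference between the bootstrap and the true distribution functions. Regeneration does very well by this criterion. Building on Datta and McCormick (1993), Bertail and Clémençon (2006) cut a Markov chain at its visits to an atom and resample the pieces until the original length is exceeded. Their Theorem 2.1 gives this *regenerative block bootstrap* (RBB) the error $O_P(n^{-1})$ for the studentized mean. It requires Cramér's condition, more than eight block moments, and a bounded density for a convolution power of the squared block sum. Such a bound says nothing about probabilities smaller than $n^{-1}$, that is, about thresholds beyond $(2\log n)^{1/2}$. To evaluate these one must control the ratio of the two tails.

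Relative errors have been studied mostly for independent data. For light-tailed observations, Hall (1990) and Jing, Feuerverger and Robinson (1994) identified $n^{1/3}$ as the natural range of the bootstrap; see also Robinson and Skovgaard (1998). Studentization permits polynomial moments (Jing, Shao and Wang 2003; Sang and Ge 2017), and Delaigle, Hall and Jin (2011) analysed the bootstrap-$t$ at thresholds of order $n^{1/4}$. Under dependence, Field and Robinson (2013) treated bootstrap tails in a first-order autoregression. Chen *et al.* (2016), Fan *et al.* (2020) and the preprint arXiv:2612.11846 bound the relative error of the *normal* approximation to self-normalized sums. Recent work on regenerative resampling concerns null recurrence (Fernández 2024) and empirical processes (Choi and Ciołek 2025). We know of no relative error bound for the RBB.

We show that the unmodified RBB has relative error $O_P((1+x)^3/n)$ for $x\le cn^{1/3}$, under Cramér's condition and six block moments, provided that long excursions are either rare enough or conditioned away. The studentized half of the theorem of Bertail and Clémençon follows, under weaker assumptions. Long excursions are a real obstacle, and one with no counterpart for independent data. Studentization neutralizes a block with a large sum, but a block occupying a fraction $u$ of the path can multiply the statistic by $1/(1-u)$. We determine exactly when this happens often enough, in the worst case, to defeat the bootstrap.

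Section 2 contains the main theorem. Section 3 deals with long excursions and optimality, and the proofs are in Section 4. All results concern the estimation of tail probabilities of the studentized mean when regeneration times are observed. We do not treat estimated regeneration times, the unstudentized mean, or the level of bootstrap tests.

## 2. Bootstrapping tail probabilities for chains with an atom

### 2.1. Notation and definitions

Let $X$ be an aperiodic, positive Harris recurrent chain with initial law $\nu$, invariant law $\mu$ and a known accessible atom $A$. Put $\tau=\inf\{t\ge1:X_t\in A\}$, and write $P_A$ for the law of the chain started in $A$. The successive visits to $A$ cut the path after time $\tau$ into i.i.d. blocks $\mathcal B_1,\mathcal B_2,\dots$, independent of $\tau$ (Meyn and Tweedie 1996). Their lengths $L_j$ are distributed as $\tau$ is under $P_A$.

For a $\mu$-integrable $f$, let $f(\mathcal B_j)$ be the sum of $f$ over the $j$th block. We assume throughout:

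1. *(Cramér condition)* $\limsup_{|t|\to\infty}|E\exp\{it(f(\mathcal B_1)-\mu(f)L_1)\}|<1$.
2. *(Block moments)* $EL_1^6<\infty$ and $E|f(\mathcal B_1)|^6<\infty$.
3. *(Initial law)* $E_\nu\tau^2<\infty$.

Set $\alpha=EL_1$ and $Z_j=\{f(\mathcal B_j)-\mu(f)L_j\}/\sigma$, with $\sigma>0$ chosen so that $EZ_1^2=\alpha$. Let $N$ be the number of blocks completed by time $n$, and put
$$
\Lambda=\sum_{j\le N}L_j,\qquad S=\sum_{j\le N}Z_j,\qquad V^2=\sum_{j\le N}\Big(Z_j-\frac S\Lambda L_j\Big)^2,\qquad T_n=\frac SV .
$$
This is the studentized mean of Bertail and Clémençon (2006). We take $T_n=0$ if $N=0$ or $S=0$, and $T_n=\pm\infty$, according to the sign of $S$, if $V=0\ne S$. Thus $\{T_n>x\}=\{S>xV\}$ for $x\ge0$. Write $\bar H_\nu(x)=P_\nu(T_n>x)$.

### 2.2. The regenerative block bootstrap algorithm

1. Compute $\mu_n(f)=\Lambda^{-1}\sum_{j\le N}f(\mathcal B_j)$.
2. Draw blocks independently and uniformly from $\mathcal B_1,\dots,\mathcal B_N$ until their total length exceeds $n$. Discard the last draw.
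3. Compute $T_n^*$ from the retained blocks, with $\mu_n(f)$ in place of $\mu(f)$.

The RBB estimate of $\bar H_\nu(x)$ is $\bar H_{RBB}(x)=P^*(T_n^*>x)$, where $P^*$ is probability given the data.

### 2.3. Main asymptotic result

Consider the observable event
$$
\mathcal E_n=\Big\{\tau\le n^{1/2},\ \max_{j\le N}L_j\le n^{1/3},\ n-\tau-\Lambda\le n^{1/3}\Big\}.
$$
By assumptions 2 and 3,
$$P_\nu(\mathcal E_n^c)\le P_\nu(\tau>n^{1/2})+nP(L_1>n^{1/3})=o(n^{-1}).$$
Put $\bar H^\circ_\nu(x)=P_\nu(T_n>x\mid\mathcal E_n)$.

**Theorem 2.1.** *Under assumptions 1–3 there is $c>0$ such that*
$$
\sup_{0\le x\le cn^{1/3}}\ \frac1{(1+x)^3}\left|\frac{\bar H_{RBB}(x)}{\bar H^\circ_\nu(x)}-1\right|=O_P(n^{-1}).\tag{1}
$$
*Moreover,*
$$
\sup_{x\in\mathbb R}|\bar H_{RBB}(x)-\bar H_\nu(x)|=O_P(n^{-1}).\tag{2}
$$
*If $\tau$ has a finite exponential moment under $P_A$ and $P_\nu$, then (1) also holds with $\bar H_\nu$ in place of $\bar H_\nu^\circ$.*

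The RBB therefore estimates these tail probabilities with vanishing relative error down to size $\exp\{-o(n^{2/3})\}$. No exponential moment is required of the block sums. Lower tails are covered by changing the sign of $f$.

## 3. Long excursions and the limits of the method

### 3.1. Removing the conditioning

A block of length $un$ can lower the exponent $x^2/2$ to $(1-u)^2x^2/2$. Accordingly, fix $\eta>0$ and define
$$
q(u)=1-(1-u)_+^2,\qquad W(t)=\exp\{(1+\eta)x^2q(t/n)/2\},
$$
$$
\rho_n(x)=E_\nu[W(\tau);\tau>n^{1/2}]+nE[W(L_1);L_1>n^{1/3}].
$$

**Theorem 3.1.** *Under assumptions 1–3, uniformly over those $x\in[0,cn^{1/3}]$ for which $\rho_n(x)\le1$,*
$$
\frac{\bar H_{RBB}(x)}{\bar H_\nu(x)}-1=O_P\Big(\frac{(1+x)^3}{n}+\rho_n(x)\Big).
$$

For $0<\gamma\le1$ put
$$
K_\gamma=\inf_{0<u\le1}\frac{2u^\gamma}{q(u)}=(2-\gamma)^{2-\gamma}(2-2\gamma)^{\gamma-1},\qquad K_1=1 .
$$
For $\gamma<1$ the infimum is attained at $u_\gamma=(2-2\gamma)/(2-\gamma)$.

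**Corollary 3.2.** *Suppose that assumptions 1–3 hold, and let $0<\eta'<1$.*

*(a) Suppose that $P_A(\tau>t)+P_\nu(\tau>t)\le\exp\{-(\lambda+o(1))t^\gamma\}$ for some $\lambda>0$ and $\gamma\in(0,1]$. Then $\bar H_{RBB}(x)/\bar H_\nu(x)=1+O_P((1+x)^3/n)$, uniformly over $x\in[0,cn^{1/3}]$ with $x^2\le(1-\eta')\lambda K_\gamma n^\gamma$.*

*(b) Suppose that $tP_A(\tau>t)+P_\nu(\tau>t)\le t^{1-p+o(1)}$ for some $p>6$. Then $\bar H_{RBB}(x)/\bar H_\nu(x)\to1$ in probability, uniformly over $x\ge0$ with $x^2\le2(1-\eta')(p-1)\log n$.*

For $\gamma>2/3$, part (a) covers the whole range of Theorem 2.1.

### 3.2. Optimality

The first result below shows that heavy-tailed return times obstruct the RBB for every chain, and that the constants of Corollary 3.2 are sharp.

**Theorem 3.3.** *Let $\eta'>0$. In each of the following cases, $\bar H_{RBB}(x_n)/\bar H_\nu(x_n)\to0$ in probability.*

*(a) The chain is any one satisfying assumptions 1–3, $x_n=o(n^{1/3})$, and $x_n^2\ge2(1+\eta')\log\{1/P_A(\tau>n)\}$.*

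*(b) For given $\gamma\in(0,2/3)$, the chain is a suitable one satisfying the hypotheses of Corollary 3.2(a) with $\lambda=1$ and $f$ bounded, and $x_n^2=(1+\eta')K_\gamma n^\gamma$.*

*(c) For given $p>6$, the chain is a suitable one satisfying the hypotheses of Corollary 3.2(b) with $f$ bounded, and $x_n^2=2(1+\eta')(p-1)\log n$.*

The second result shows that the rate and the range in (1) are exact.

**Theorem 3.4.** *Suppose that assumptions 1–3 hold, and let $x_n\to\infty$ with $x_n=o(n^{1/3})$.*

*(a) There is $v>0$, depending only on the law of $(Z_1,L_1)$, such that*
$$
\frac n{x_n^3}\left(\frac{\bar H_{RBB}(x_n)}{\bar H_\nu^\circ(x_n)}-1\right)\Rightarrow\mathcal N(0,v^2/9).
$$
*At $x=c'n^{1/3}$, with $0<c'\le c$, the ratio does not tend to 1 in probability. Both assertions hold for $\bar H_\nu$ if $\rho_n=O(n^{-1})$ at the thresholds concerned.*

*(b) No estimator of $\bar H_\nu(x_n)$ has relative error $o_P(x_n^3/n)$ uniformly over i.i.d. observations whose density on $[-\sqrt3,\sqrt3]$ is bounded between $1/4$ and $1/3$, with $f(z)=z$.*

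## 4. Technical proofs

We use Cramér's change of measure. The truncation level, the linearization of the studentizing factor and the separate treatment of large summands follow ideas of Jing, Shao and Wang (2003). Concentration under the tilted law was used for self-normalized statistics by Shao and Zhou (2016). The generating function argument is classical in renewal theory.

To treat the chain and its bootstrap together, call a *model* a sequence of i.i.d. pairs $(Z_j,L_j)$, with law $F$ on $\mathbb R\times\{1,2,\dots\}$, and an independent integer delay $\tau\ge0$. Define $S,V,T_n,\mathcal E_n,\rho_n$ as before, and put $D=|Z|+L$. The class $\mathcal C_n(M)$ consists of the models with
$$
EZ=0,\qquad EZ^2=EL=\alpha,\qquad ED^6\le M,\qquad E\tau^2\le M,
$$
$$
E(1-\cos vL)\ge v^2/M\quad(|v|\le\pi),\qquad |Ee^{itZ+ivL}|\le1-1/M\quad(1\le|t|\le\sqrt n,\ v\in\mathbb R).\tag{3}
$$
Put $\beta=EZL/\alpha$ and $k=EZ^3/\alpha-3\beta$. For $0\le x\le n^{1/3}-1$, set
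$$
b=\frac{\sqrt n}{1+x},\qquad B=\min(b,n^{1/3}),\qquad\delta=b^{-2}+nb^{-6}.
$$
Then $b\ge n^{1/6}$, $nB^{-6}\le\delta\le2(1+x)^3/n\le2$, and $B^{j-6}\le b^{j-4}$ for $0\le j\le3$. A block is *small* if $D\le B$, and *large* otherwise.

Until the end of the proof of Proposition 4.1, $n$ is large, and the constants $C,c_0>0$, which may change from line to line, depend only on $M$, $\eta$ and the number $\varepsilon$ below. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, and $\mathfrak h=\varphi/\bar\Phi$.

**Proposition 4.1.** *For $j=4,5$ there is a polynomial $c_j$ in $\alpha^{-1}$ and the moments of $(Z,L)$ of total order at most $j$ with the following property. Put*
$$
G_m(y)=\bar\Phi(y)\exp\Big\{-\frac{\mathfrak h(y)}{\sqrt m}\Big(\frac k6(2y^2+1)+\beta\Big)+c_4\frac{y^4}m+c_5\frac{y^5}{m^{3/2}}\Big\}.
$$
*Then, uniformly over $\mathcal C_n(M)$ and $0\le x\le n^{1/3}-1$,*
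$$
P(T_n>x,\mathcal E_n)=G_n(x)\{1+O(\delta)\},\tag{4}
$$
$$
P(T_n>x,\mathcal E_n^c)\le C\rho_n(x)G_n(x)\quad\text{if }\rho_n(x)\le1.\tag{5}
$$

Let $Q_m$ be the sum over $N\ge0$ of the laws of $(Z_j,L_j)_{j\le N}$ restricted to $\{L_1+\dots+L_N=m\}$. This measure has mass at most one and is invariant under reversal of the sequence. Splitting according to the delay $i$ and the terminal gap $r$ gives
$$
P(T_n>x)=\sum_{i,r\ge0,\ i+r<n}P(\tau=i)\,P(L>r)\,Q_{n-i-r}(S>xV).\tag{6}
$$

**Lemma 4.2.** *Fix $0<\varepsilon<1/2$. For $\varepsilon n\le m\le n$ and $\varepsilon x\le y\le x$,*
$$
Q_m(S>yV,\text{ all blocks small})=\alpha^{-1}G_m(y)\{1+O(\delta)\}.
$$

*Proof.* **Step 1: change of measure.** Put $h=y/\sqrt m\le C/b$ and
$$
a=1+\frac{kh}2,\qquad\theta=h(a+h\beta),\qquad e=Z-haL,\qquad w=e-\frac{h(e^2-a^2L)}{2(a+h\beta)} .
$$
Let $p(h)=-h^2/2+c_3h^3+c_4h^4+c_5h^5$, with coefficients to be chosen. The expression
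$$
\theta w-p(h)L=\theta e-\tfrac12h^2(e^2-a^2L)-p(h)L
$$
is a polynomial in $h$, and the coefficient of $h^j$ has degree at most $j$ in $(Z,L)$. With $\theta_2=\beta+k/2$, its first terms are
$$
hZ+h^2(\theta_2Z-Z^2/2)+h^3(ZL-\theta_2L-c_3L).
$$
It is bounded for complex $h$ with $|h|D\le C$. Cauchy's estimates therefore give, on small blocks,
$$
e^{\theta w-p(h)L}=1+\theta Z+\sum_{j=3}^5h^jP_j(Z,L)+O(h^6D^6).
$$
Here $P_j$ has degree at most $j$, and $P_j+c_jL$ does not involve $c_j,\dots,c_5$. Choose the $c_j$ successively so that $EP_j=0$. This yields $c_3=-k/3$, and $c_4,c_5$ of the announced form.

Since $E[D^j;D>B]\le MB^{j-6}$ for $j\le6$, we obtain $E[e^{\theta w-p(h)L};D\le B]=1+O(B^{-6})$. As $L\ge1$, there is $g=p(h)+O(B^{-6})$ for which
$$
d\tilde F=e^{\theta w-gL}\mathbf 1\{D\le B\}\,dF
$$
is a probability. Tildes will refer to this law. Then
$$
Q_m(S>yV,\text{ all small})=e^{mg}\,\tilde Q_m\big(e^{-\theta\sum w_j};S>yV\big).\tag{7}
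$$

The density of $\tilde F$ is bounded and equals $1+\theta Z+O(D^3/b^3)$ on small blocks. Hence a polynomial $R(Z,L)$ of degree $j\in\{1,2,3\}$ with bounded coefficients satisfies
$$\tilde ER=E[R(1+\theta Z)]+O(b^{j-4}).$$
Substituting the values of $a$ and $\theta$ gives
$$
\tilde Ee=O(b^{-3}),\qquad\tilde E(e^2-a^2L)=O(b^{-2}),\qquad\tilde E[(e-\beta)L]=O(b^{-1}),\tag{8}
$$
and $\tilde\alpha:=\tilde EL=\alpha(1+h\beta)+O(b^{-2})$. In particular $\tilde Ew=O(b^{-3})$.

The centred variable $w^\circ=w-(\tilde Ew/\tilde\alpha)L$ equals $Z-h(Z^2+L)/2+O(D^2/b^2)$ on small blocks. Therefore
$$
s^2:=\frac{\tilde Ew^{\circ2}}{\tilde\alpha}=1-2h\beta+O(b^{-2}),
$$
$$
\tilde\beta:=\frac{\tilde Ew^\circ L}{\tilde\alpha s}=\beta+O(b^{-1}),\qquad\tilde k:=\frac{\tilde Ew^{\circ3}}{\tilde\alpha s^3}-3\tilde\beta=k+O(b^{-1}).
$$

**Step 2: an expansion under the tilted law.** We claim that, for $m/4\le l\le m$,
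$$
\sup_z\Big|\tilde\alpha\,\tilde Q_l\Big(\sum w_j^\circ\le zs\sqrt l\Big)-\Psi_l(z)\Big|\le\frac C{b\sqrt n},\tag{9}
$$
where $\Psi_l(-\infty)=0$ and $\Psi_l'(z)=\varphi(z)[1+l^{-1/2}\{\tilde k(z^3-3z)/6-\tilde\beta z\}]$.

Let $\chi(t,\zeta)=\tilde Ee^{itw^\circ-\zeta L}$ and $\phi_l(t)=\tilde Q_l(e^{it\sum w_j^\circ})$. The function $\chi$ is entire and $2\pi i$-periodic in $\zeta$. For $\operatorname{Re}\zeta>0$ we have $\sum_l\phi_l(t)e^{-l\zeta}=1/(1-\chi)$, so that
$$
\phi_l(t)=\frac1{2\pi i}\int_{n^{-1/2}-i\pi}^{n^{-1/2}+i\pi}\frac{e^{l\zeta}}{1-\chi(t,\zeta)}\,d\zeta .\tag{10}
$$
In the strip $|\operatorname{Re}\zeta|\le n^{-1/2}$, the factor $e^{-\zeta L}$ is bounded because $L\le B$.

Suppose first that $|t|\le t_n=c_1n^{-1/4}$, with $c_1$ small. For a small fixed $v_0$, we have $|\partial_\zeta\chi+\tilde\alpha|\le\tilde\alpha/2$ on the part of the strip with $|\operatorname{Im}\zeta|\le v_0$. Also $\chi(t,0)=1+O(t^2)$. Thus $\zeta\mapsto\zeta+(\chi-1)/\tilde\alpha$ is a contraction of the disc $|\zeta|\le n^{-1/2}/2$. Its fixed point $\zeta(t)=O(t^2)$ is a simple zero of $1-\chi$, and $|1-\chi|\ge\tilde\alpha|\zeta-\zeta(t)|/2$ on that part of the strip.

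For $v_0\le|\operatorname{Im}\zeta|\le\pi$, the first condition in (3) gives $|1-\chi|\ge c_0$, since $\tilde F$ is within $C/b$ of $F$ in total variation. Moving the contour to $\operatorname{Re}\zeta=-n^{-1/2}$ therefore yields
$$
\phi_l(t)=\frac{e^{l\zeta(t)}}{\tilde E[Le^{itw^\circ-\zeta(t)L}]}+O(e^{-c_0\sqrt n}).
$$
Taylor expansion of the equation $\chi(t,\zeta(t))=1$ gives $\zeta(t)=(ist)^2/2+\tilde k(ist)^3/6+O(t^4)$. The denominator equals $\tilde\alpha\{1+ist\tilde\beta+O(t^2)\}$. With $z=st\sqrt l$, it follows that
$$
\tilde\alpha\phi_l(t)=e^{-z^2/2}\Big[1+\frac{\tilde k(iz)^3/6-\tilde\beta iz}{\sqrt l}\Big]+O\Big(\frac{z^2+z^6}{n}e^{-z^2/4}+e^{-c_0\sqrt n}\Big).
$$

For larger $t$, note that $|\chi(t,iv)-Ee^{itZ-ivL}|\le C(1+|t|)/b$. By (3), $|\chi(t,iv)|\le1-c_0$ for $1\le|t|\le c_2b$, if $c_2$ is small. For any random variable $Y$ and integer $j$,
$$
1-|Ee^{ijY}|^2\le j^2(1-|Ee^{iY}|^2).\tag{11}
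$$
Taking $j=\lceil1/|t|\rceil$ shows that $|\chi(t,iv)|\le1-c_0\min(t^2,1)$ for all $|t|\le c_2b$ and all $v$. So, when $t_n\le|t|\le c_2b$, we have $|1-\chi|\ge c_0n^{-1/2}$ for $\operatorname{Re}\zeta\ge-c_0n^{-1/2}$. Shifting the contour in (10) now gives $\phi_l(t)=O(e^{-c_0\sqrt n})$.

Normalize $\tilde Q_l$ by its mass $\phi_l(0)=\tilde\alpha^{-1}+O(e^{-c_0\sqrt n})$, and apply Esseen's smoothing inequality with cut-off $|t|=c_2b$. On $|t|\le n^{-5}$ use the trivial bound $|\phi_l(t)-\phi_l(0)|\le Cn^2|t|$. The resulting error is $O(n^{-1}+(b\sqrt n)^{-1})$, which proves (9).

In particular, for every interval $I$,
$$
\tilde Q_l\Big(\sum w_j\in I\Big)\le Cn^{-1/2}(|I|+b^{-1}).\tag{12}
$$

**Step 3: the linearized event.** We evaluate
$$I_0=\tilde Q_m\Big(e^{-\theta\sum w_j};\sum w_j>0\Big).$$
Under $\tilde Q_m$ we have $\sum w_j=\sum w_j^\circ+\kappa s\sqrt m$, where $\kappa=O(\sqrt n\,b^{-3})$ is a constant and $\kappa^2\le C\delta$. Put
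$$\tilde y=\theta s\sqrt m=y\{1+kh/2+O(b^{-2})\}.$$
The function $e^{-\tilde yz}\mathbf 1\{z>0\}$ has total variation at most 2, so (9) gives
$$
\tilde\alpha I_0=\int_0^\infty e^{-\tilde yz}\Psi_m'(z-\kappa)\,dz+O\Big(\frac{\delta}{1+x}\Big).
$$
We have $|\Psi_m''(z)|\le C(|z|+n^{-1/2})e^{-z^2/4}$ and $1+\tilde y\asymp1+x$. Deleting $\kappa$ therefore changes the integral by at most
$$
\frac{C|\kappa|}{1+x}\Big(\frac1{1+x}+|\kappa|+n^{-1/2}\Big)\le\frac{C\delta}{1+x}.
$$

Let $R_j(y)=\int_0^\infty z^je^{-yz}\varphi(z)\,dz\asymp(1+y)^{-j-1}$, so that $R_j'=-R_{j+1}$. Expanding in $\tilde y-y$ and using Step 1, we find
$$
\alpha I_0=R_0+\frac1{\sqrt m}\Big[-\beta yR_0-\frac k2y^2R_1+\frac k6(R_3-3R_1)-\beta R_1\Big]+O(\delta R_0),
$$
with all the $R_j$ evaluated at $y$. The bracket is $O((1+y)R_0)$. Moreover,
$$R_0=e^{y^2/2}\bar\Phi(y),\qquad R_1=\varphi(0)-yR_0,\qquad R_3-3R_1=y^2R_1-\varphi(0),$$
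so the bracket equals
$$
R_0\Big[\frac{ky^3}3-\mathfrak h(y)\Big\{\frac k6(2y^2+1)+\beta\Big\}\Big].
$$
Since $mg=mp(h)+O(\delta)$ and $c_3=-k/3$, we conclude that
$$
e^{mg}I_0=\alpha^{-1}G_m(y)\{1+O(\delta)\}.\tag{13}
$$

**Step 4: the linearization error.** By (7) and (13), it remains to bound by $C\delta/(1+x)$ the integral $I_1$ of $e^{-\theta\sum w_j}$, under $\tilde Q_m$, over the set where $\{S>yV\}$ and $\{\sum w_j>0\}$ disagree.

Define
$$
\bar e=\frac1m\sum e_j,\quad d=\frac1m\sum(e_j^2-a^2L_j),\quad\bar r=\frac1m\sum e_jL_j,\quad\bar u=\frac1m\sum L_j^2\le B,
$$
$$
J(z)^2=\frac1m\sum(e_j-zL_j)^2=a^2+d-2z\bar r+z^2\bar u,\qquad\Gamma(z)=ha+z-hJ(z),
$$
with $J\ge0$, and let $z_0=hd/\{2(a+h\beta)\}$. Then $\{S>yV\}=\{\Gamma(\bar e)>0\}$ and $\sum w_j=m(\bar e-z_0)$.

The function $J$ is $\sqrt{\bar u}$-Lipschitz and $h\sqrt{\bar u}\le1/2$, so $\Gamma$ increases with slope at least $1/2$. Disagreement therefore forces $|\sum w_j|\le2m|\Gamma(z_0)|$. Next,
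$$|J(z_0)-a|\le|z_0|\sqrt{\bar u}+|d|/a\le C|d|,$$
and direct substitution gives
$$
\Gamma(z_0)=z_0-h\{J(z_0)-a\}=\frac ha\Big[z_0(\bar r-\beta)-\frac{z_0^2\bar u}2+\frac{\{J(z_0)-a\}^2}2\Big].
$$
Put $Y=|d|+h|\bar r-\beta|$ and $\omega(z)=\min(z,z^2)$. The two expressions for $\Gamma(z_0)$ show that $|\Gamma(z_0)|\le Ch\,\omega(Y)$. Hence
$$
I_1\le\tilde Q_m\Big(e^{Cy^2\omega(Y)};\ \Big|\sum w_j\Big|\le Cmh\,\omega(Y)\Big).
$$

We have $Y=\|\sum\xi_j\|_1/m$, where $\xi=(e^2-a^2L,\ h(e-\beta)L)$. Let $\varrho$ be the first index at which the cumulated length reaches $m/2$. Put
$$Y'=m^{-1}\max_{j\le\varrho}\|\xi_1+\dots+\xi_j\|_1,$$
and define $Y''$ in the same way from the reversed sequence. Then $Y\le2\max(Y',Y'')$. By reversal invariance, we may replace $Y$ by $Y'$ in the bound on $I_1$, at the price of larger constants.

Given the first $\varrho$ blocks, the remaining ones are governed by $\tilde Q_l$ for some $l\in[m/4,m/2]$. Applying (12) to them gives
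$$
I_1\le C\,\tilde E\Big[e^{Cy^2\omega(Y')}\Big\{y\,\omega(Y')+\frac1{b\sqrt n}\Big\}\Big],\tag{14}
$$
where the expectation now refers to an i.i.d. sequence with law $\tilde F$.

By (8), $Y'\le Y^\circ+Cb^{-2}$, where $Y^\circ=m^{-1}\max_{j\le m}\|\sum_{i\le j}(\xi_i-\tilde E\xi)\|_1$. Also
$$\|\xi\|_1\le Cb^2,\qquad\tilde E\|\xi\|_1^2\le C,\qquad\tilde E\|\xi\|_1^4\le CB^2\le Cn.$$
Doob's inequality and the fourth moment formula for independent sums give
$$
\{\tilde E\omega(Y')^2\}^{1/2}\le\{\tilde EY'^4\}^{1/2}\le C(n^{-1}+b^{-4}).\tag{15}
$$

For any fixed $K$, each centred coordinate of $\xi$ has moment generating function at most $e^{C_Kt^2}$ on $|t|\le K/b^2$. Use the exponential maximal inequality with $t=K\min(z,1)/b^2$. Once $b^2\ge4KC_K$, it gives
$$
\tilde P(Y^\circ>z)\le4\exp\{-Km\,\omega(z)/(4b^2)\},\qquad z>0.
$$
Now $y^2\le m/(\varepsilon b^2)$, $\omega(Y')\le4\omega(Y^\circ)+Cb^{-4}$ and $y^2b^{-4}\le1$. Choosing $K$ large shows that the exponential in (14) has bounded second moment. By the Cauchy–Schwarz inequality and (15),
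$$I_1\le C(1+x)(n^{-1}+b^{-4})=C\delta/(1+x).\qquad\square$$

*Proof of Proposition 4.1.* Differentiate $\log G_m(y)$, using $\mathfrak h(y)\le1+y$ and $0\le\mathfrak h'\le1$. For $\varepsilon n\le m\le n$ and $0\le y\le x$ this gives
$$
\Big|\log\frac{G_m(y)}{G_n(y)}\Big|\le\frac{C(n-m)}{b^3},\qquad\log\frac{G_n(y)}{G_n(x)}\le\frac{1+\varepsilon}2(x^2-y^2)+C.\tag{16}
$$

In (6), consider first the terms with $i\le n^{1/2}$, $r\le n^{1/3}$ and only small blocks. Here $(i+r)/b^3\le2$. We also have $\sum_{r\ge0}P(L>r)=\alpha$, and the omitted values of $i$ and $r$ carry mass $O(n^{-1})$. By Lemma 4.2 and (16), these terms add up to $G_n(x)\{1+O(\delta)\}$.

For the other terms, fix $i$ and $r$, put $m=n-i-r$, and suppose that there are $j\ge0$ large blocks, of lengths $l_1,\dots,l_j$. Let $m'=m-\sum l_h$, and let $S',V'$ be computed from the small blocks alone. We first show that, if $m'\ge\varepsilon n$ and $y\ge0$,
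$$
y^2+4j=(m'/m)^2x^2\ \text{ and }\ S>xV\quad\Longrightarrow\quad S'>yV'.\tag{17}
$$
Let $V_0$ and $V_1$ be the Euclidean norms of the residuals $Z-(S/m)L$ over the small and the large blocks, so that $V^2=V_0^2+V_1^2$. All residuals sum to zero. Hence those of the large blocks sum to $d'=(m'/m)S-S'$, and $|d'|\le\sqrt j\,V_1$. The triangle inequality gives $V'\le V_0+|d'|(B/m')^{1/2}$, and we have $y^2B\le m'$. If $S'\le yV'$, then
$$
(m'/m)S=S'+d'\le yV_0+2\sqrt j\,V_1\le(y^2+4j)^{1/2}V .
$$
This proves (17).

Put $i'=i\,\mathbf 1\{i>n^{1/2}\}$ and $u=(i'+r+\sum l_h)/n$. Then
$$
\Theta:=x^2\{1-(m'/m)^2\}+4j\le(1+\varepsilon)x^2q(u)+4j,
$$
$$
C(n-m')/b^3\le C'+\varepsilon x^2q(u).
$$
We bound the $Q_{m'}$-mass of the sequences of small blocks that are compatible with $S>xV$. There are two cases.

* Suppose that $m'\ge\varepsilon n$ and $\Theta\le(1-\varepsilon^2)x^2$. Take $y^2=x^2-\Theta$. By (17), Lemma 4.2 and (16), the mass is at most $CG_n(x)\exp\{(1+\varepsilon)\Theta/2+\varepsilon x^2q(u)\}$.
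* Otherwise either $q(u)\ge1-\varepsilon$ or $x^2\le\Theta/(1-\varepsilon^2)$. The mass is at most one, and $1\le CG_n(x)e^{(1+\varepsilon)x^2/2}$ by (16) with $y=0$.

Choose $\varepsilon$ small in terms of $\eta$. In both cases the mass is at most
$$
C^{j+1}G_n(x)W(nu)\le C^{j+1}G_n(x)\,W(i')\,W(r)\prod_hW(l_h),
$$
because $q$ is subadditive. The large blocks can be positioned in at most $n^j/j!$ ways. So the terms of (6) are dominated by the corresponding terms of
$$
CG_n(x)\Big(\sum_iP(\tau=i)W(i')\Big)\Big(\sum_{r\le n}P(L>r)W(r)\Big)\sum_{j\ge0}\frac{\{CnE[W(L);D>B]\}^j}{j!}.
$$

For $t\le n^{1/3}$ we have $W(t)\le C$. On $\mathcal E_n$, the terms with $j\ge1$ therefore total at most
$$CG_n(x)(e^{CnB^{-6}}-1)\le C\delta G_n(x).$$
This proves (4). Off $\mathcal E_n$, we have $i>n^{1/2}$, or $r>n^{1/3}$, or $l_h>n^{1/3}$ for some $h$. These ranges contribute at most $\rho_n(x)$ to the first sum, to the second sum and to $nE[W(L);D>B]$, respectively. The complementary ranges contribute bounded amounts. This proves (5). $\square$

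*Proof of Theorem 2.1.* We first check that the model defined by the chain lies in $\mathcal C_n(M)$ for a fixed $M$. By aperiodicity, some finite subset of the support of $L$ has greatest common divisor one. This gives the first condition in (3). For the second we show that
$$
\sup_{|t|\ge1/2,\ v\in\mathbb R}|Ee^{itZ+ivL}|<1 .\tag{18}
$$
If this fails, compactness and $EL<\infty$ provide a fixed $v$ and $|t_l|\ge1/2$ with $|Ee^{it_lZ+ivL}|\to1$. By (11) the same holds for $(jt_l,jv)$, for every integer $j$. There are arbitrarily large $j$ for which $jv$ is arbitrarily close to $2\pi\mathbb Z$. This contradicts assumption 1.

Given the data, the RBB is the model with zero delay whose law $\hat F$ is the empirical law of the pairs
$$\big((Z_j-\Delta L_j)/\hat\sigma,\ L_j\big),\qquad j\le N,$$
where $\Delta=S/\Lambda$ and $\hat\sigma^2=V^2/\Lambda$. We have $N/n\to1/\alpha$ almost surely, and $\Delta$ and $\hat\sigma-1$ are $O_P(n^{-1/2})$. The moments of $\hat F$ differ from those of $F$ by
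$$
O_P(n^{-1/2})\ \text{ (order}\le3),\qquad o_P(n^{-1/3})\ \text{ (order 4)},\qquad o_P(n^{-1/6})\ \text{ (order 5)}.\tag{19}
$$
The first rate follows from Kolmogorov's maximal inequality, and the other two from the Marcinkiewicz–Zygmund strong law.

With probability tending to one, the bootstrap model lies in $\mathcal C_n(M)$ for some fixed $M$. The moment bound and the first condition in (3) follow from the strong law. For the second condition, apply Hoeffding's inequality on a grid of mesh $1/n$, for each sample size between $n/(2\alpha)$ and $n$. It shows that the empirical characteristic function of $(Z_j,L_j)_{j\le N}$ converges in probability, uniformly on $|t|\le2\sqrt n$, $|v|\le\pi$. The shift by $\Delta L$ only changes $v$, so (18) gives the required bound.

Also $\max_{j\le N}L_j\le n^{1/3}$ with probability tending to one, and then $\mathcal E_n$ is certain in the bootstrap model.

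Choose $c$ so small that the $O(\delta)$ term in (4) has modulus at most $1/2$ for $x\le cn^{1/3}$. Apply (4) to both models, and use (19) and the estimate $\mathfrak h(x)(2x^2+1)/6=x^3/3+O(1+x)$. Uniformly on $[0,cn^{1/3}]$,
$$
\log\frac{\bar H_{RBB}(x)}{\bar H^\circ_\nu(x)}=-\frac{(\hat k-k)x^3}{3\sqrt n}+O_P\Big(\frac{1+x}n\Big)+o_P\Big(\frac{x^3}n\Big)+O(\delta).\tag{20}
$$
Here $\hat k$ is the value of $k$ for $\hat F$. The terms in $c_4$ and $c_5$ are absorbed because $x^4n^{-4/3}$ and $x^5n^{-5/3}$ are at most $x^3/n$. This proves (1).

On the same range, $\bar H_\nu^\circ(x)\le Ce^{-x^2/4}$ and $|\bar H_\nu^\circ-\bar H_\nu|\le P_\nu(\mathcal E_n^c)$. Thus (1) gives the bound in (2) there. Monotonicity extends it to larger $x$. Replacing $f$ by $-f$ and taking one-sided limits covers $x<0$.

The last assertion of the theorem is the case $\gamma=1$ of Corollary 3.2(a), whose proof uses only (1) and Proposition 4.1. $\square$

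*Proof of Theorem 3.1 and Corollary 3.2.* By (4) and (5),
$$\bar H_\nu^\circ(x)/\bar H_\nu(x)=1+O(n^{-1}+\rho_n(x)).$$
Together with (1), this proves the theorem.

For the corollary, choose $\eta$ with $\vartheta:=(1+\eta)(1-\eta')<1$. In case (a), the definition of $K_\gamma$ gives $W(t)\le\exp(\vartheta\lambda t^\gamma)$ for all $t$. Hence $\rho_n(x)=O(n^{-1})$ uniformly.

In case (b), $W(t)\le C$ for $t\le n/\log n$, and $W(t)\le n^{\vartheta(p-1)}$ for all $t$. Therefore
$$
\rho_n(x)\le n^{o(1)}\big\{n^{(1-p)/2}+n^{1-p/3}+n^{-(1-\vartheta)(p-1)}\big\}\to0.\qquad\square
$$

*Proof of Theorem 3.3.* Write $x=x_n$. In all three cases $x\to\infty$ and $x=o(n^{1/3})$, so (4) gives
$$\log\bar H_{RBB}(x)=-\{1+o_P(1)\}x^2/2.$$
It remains to bound $\bar H_\nu(x)$ from below.

(a) Choose $i$, $l$ and $z>0$ with $P_\nu(\tau=i)>0$ and $p_0=P(L=l,\ z\le Z<2z)>0$. Cut $[z,2z)$ into $\lceil1+x\rceil$ equal intervals. With probability at least $p_0^2/\lceil1+x\rceil$, we have $L_1=L_2=l$ and $Z_1,Z_2$ lie in the same interval. If also $\tau=i$ and $L_3>n$, then $N=2$, $S\ge2z$ and $V\le z/(1+x)$. Thus
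$$\bar H_\nu(x)\ge c_0P_A(\tau>n)/(1+x),$$
which proves (a).

For (b) and (c), use the following chain on $\mathbb N\times[-1,1]$. It moves from $(j,z)$ to $(j-1,z)$ if $j\ge1$. From the atom $\{0\}\times[-1,1]$ it moves to $(L-1,U)$, where $U$ is uniform on $[-1,1]$ and independent of $L$. Start at $(1,0)$, so that $\tau=1$, and let $f(j,z)=z$. As $T_n$ is scale invariant, we may compute it with $Z=UL$.

(b) Let $P(L=t)\propto e^{-t^\gamma}$ for $t\ge1$. Put
$$m=n-1,\qquad t=\lfloor u_\gamma n\rfloor,\qquad m'=m-t,\qquad y=(1+\varepsilon)xm'/m,$$
with $\varepsilon$ small. By Lemma 4.2, the sequences of small blocks with $S'>yV'$ have $Q_{m'}$-mass $e^{-(1+o(1))y^2/2}$.

Such a sequence has at least $m'/B\ge c_0n^{2/3}$ blocks. If $V'<1/8$, all its $U_j$ lie within $1/4$ of the first one. This event has mass at most $4^{1-m'/B}$, which is negligible since $\gamma<2/3$. We may therefore require $V'\ge1/8$.

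Place in front of the sequence a block of length $t$ whose sum is within $\varepsilon/25$ of $tS'/m'$. Since $|S'/m'|\le1$, such a block has probability at least $c_0e^{-t^\gamma}/n$. For the whole sequence,
$$S\ge(m/m')S'-\varepsilon/25,\qquad V\le V'+2\varepsilon/25,$$
so that $S>xV$. Consequently
$$
\log\bar H_\nu(x)\ge-\{1+o(1)\}\big\{u_\gamma^\gamma n^\gamma+(1+\varepsilon)^2(1-u_\gamma)^2x^2/2\big\}.
$$
Since $x^2q(u_\gamma)/2=(1+\eta')u_\gamma^\gamma n^\gamma$, the right-hand side exceeds $-x^2/2+c_0n^\gamma$ when $\varepsilon$ is small.

(c) Let $P(L=t)\propto t^{-p-1}$ for $t\ge1$. Suppose that a visit to the atom before time $n/(40x)$ is followed by a block with $U\ge1/2$ and length between $n-n/(20x)$ and $n-n/(40x)$. These events are disjoint for different visit times. By the elementary renewal theorem, their union has probability at least $c_0n^{1-p}/x^2$.

On this union the other completed blocks have total length $m'\le n/(20x)$, and hence $S>n/4$. Each of their residuals has modulus at most $2L_j$, and all residuals sum to zero. So $V\le4m'\le n/(5x)$ and $S>xV$. Thus $\bar H_\nu(x)\ge c_0n^{1-p}/x^2$, which proves (c). $\square$

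*Proof of Theorem 3.4.* (a) By the delta method,
$$\sqrt n(\hat k-k)=n^{-1/2}\sum_{j\le N}I(Z_j,L_j)+o_P(1),$$
where $I$ is a centred polynomial of total degree three in which $Z^3$ has coefficient one. By Anscombe's theorem the limit is $\mathcal N(0,v^2)$, with $v^2=EI^2/\alpha$. If $v$ were zero, $Z$ would take at most three values for each value of $L$. Its law would then be discrete, contrary to assumption 1.

The limit law now follows from (20), since $\delta=o(x_n^3/n)$. At $x=c'n^{1/3}$, the first term of (20) has a non-degenerate normal limit. The rest is bounded by a constant with probability tending to one, so the sum cannot tend to zero. The assertions about $\bar H_\nu$ follow from (5).

(b) Independent observations form a chain whose atom is the whole space, with $L\equiv1$ and $\mathcal E_n$ certain. Let $F_0$ be uniform on $[-\sqrt3,\sqrt3]$. Let $\pi$ be the cubic polynomial orthogonal to $1,z,z^2$ in $L^2(F_0)$ with $\int z^3\pi\,dF_0=1$, and put $dF_n=(1+n^{-1/2}\pi)\,dF_0$.

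For large $n$, both laws satisfy the stated density bounds and define models in a common class $\mathcal C_n(M)$. Their values of $k$ differ by $n^{-1/2}$, and their values of $c_4$ and $c_5$ by $O(n^{-1/2})$. By (4), the ratio of their tail probabilities at $x_n$ is $1-\{1+o(1)\}x_n^3/(3n)$.

The $\chi^2$ divergence between the two sample laws is at most $(1+C/n)^n$, so the law under $F_n$ is contiguous to that under $F_0$. An estimator with relative error $o_P(x_n^3/n)$ under $F_0$ therefore stays equally close to the $F_0$ tail under $F_n$. It cannot also have relative error $o_P(x_n^3/n)$ for the $F_n$ tail. $\square$
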